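# A Tight Approximation Algorithm for the Priority Facility Location Problem with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\alpha\approx1.463$ be the root of $\alpha=1+2e^{-\alpha}$. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time $(\alpha+\varepsilon)$-approximation algorithm for the metric Priority Facility Location Problem with Outliers (PFLPO). The number of levels is arbitrary, and the outlier budget is never exceeded. This improves the ratio 3 of Luo, Han, Shuai, and Wang and the recent ratio 1.853 of Luo. No constant ratio below $\alpha$ is possible unless P = NP. The same guarantee holds when the clients form a fixed number of disjoint groups, each with its own outlier budget. The exponent of the running time depends on $\varepsilon$ and on the number of groups.

**Key words:** priority facility location; outliers; LP-rounding; Borsuk–Ulam theorem; approximation algorithm

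## 1 Introduction

The Uncapacitated Facility Location Problem (UFLP) asks which facilities to open so that the opening costs plus the distances from the clients to their nearest open facilities are as small as possible. All distances in this paper are metric. Shmoys et al. [1] obtained the first constant ratio, Jain and Vazirani [2] gave a primal-dual 3-approximation, and Li [3] reached 1.488. Guha and Khuller [4] proved a hardness threshold equal to the root $\alpha\approx1.463$ of $\alpha=1+2e^{-\alpha}$, and this bound holds assuming only P ≠ NP [5]. The threshold was matched in 2026. As Byrka et al. [7] observed, the $k$-median rounding of OpenAI [6] gives the ratio $\alpha+\varepsilon$, and Hajiaghayi et al. [8] removed the $\varepsilon$.

In the Facility Location Problem with Outliers (FLPO), up to $q$ clients may remain unserved. Charikar et al. [9] introduced this problem with a 3-approximation, and Jain et al. [10] lowered the ratio to 2. In the Priority Facility Location Problem (PFLP), a client can use only facilities whose level meets its requirement. Ravi and Sinha [11] gave a constant ratio for the PFLP, Mahdian [12] obtained 3, and Li et al. [13] obtained 1.8526.

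Luo et al. [14] combined the two models into the Priority Facility Location Problem with Outliers (PFLPO) and proved that it has a 3-approximation. The closest later work is that of Luo [15], who used cost scaling and greedy augmentation to obtain ratios below 1.853 for the PFLPO and below 1.52 for the FLPO.

Our main result, Theorem 2, is a deterministic $(\alpha+\varepsilon)$-approximation for the PFLPO for every fixed $\varepsilon>0$. The UFLP is the special case with one level and $q=0$, so the constant $\alpha$ is best possible unless P = NP. The theorem also allows a fixed number of disjoint client groups with separate outlier budgets, a model studied without priorities in [16, 17].

The proof has two main ingredients.

- **A rounding rule that respects levels.** We build a constant number of solutions together, scanning the facilities from the highest level down. A facility joins a solution with probability proportional to a power of its distance from that solution. On average over the solutions, this gives the ratio $\alpha$, even for clients that are only partly served in the linear program. Opening with a distance-dependent probability goes back to Meyerson [18] and to $k$-means++ [19]. Our analysis does not use the comparison inequality of [6, 8].
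- **A balancing argument.** An average guarantee is not enough, because the cheap solutions may be those that serve too few clients. We use a Borsuk–Ulam theorem for cyclic groups, in the spirit of necklace splitting [20], to make all the solutions serve almost the same amount. To prepare for this, we discard the dependencies at one lightly used scale, an idea similar to Valiant's depth reduction [21].

Section 2 fixes the model and the notation. Section 3 presents a rounding algorithm that meets service quotas approximately. Section 4 turns it into the approximation algorithm for the PFLPO, and Section 5 concludes.

## 2 Preliminary

A PFLPO instance has a facility set $\mathfrak F$ and a set $\mathfrak C$ of $n$ clients, located in a metric space with distance $d$. Facility $i$ has an opening cost $f_i\ge0$ and a level $s_i$. Client $j$ has a required level $l_j$, and $i$ is *eligible* for $j$ if $s_i\ge l_j$. The model of [14] is obtained by taking one facility for each location-level pair. All data are rational.

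For a facility set $S$, let $f(S)$ be its opening cost. Let $d(j,S)$ be the distance from $j$ to the nearest eligible member of $S$, or $\infty$ if there is none. We use the convention $0\cdot\infty=0$.

The clients are partitioned into groups $\mathfrak C_1,\dots,\mathfrak C_\gamma$ with integ. budgets $q_1,\dots,q_\gamma$. The PFLPO itself is the case $\gamma=1$. A solution opens a set $S$ and serves all but at most $q_g$ clients of each group $\mathfrak C_g$. Its cost is $f(S)$ plus the sum of $d(j,S)$ over the served clients. Given $S$, the best clients to serve are found by sorting. We assume that the instance is feasible and denote its optimum by OPT.

We use the following relaxation, in which $x_{ij}$ exists only for eligible pairs:

$$
\begin{aligned}
\min\ &\sum_i f_iy_i+\sum_{i,j}d(i,j)x_{ij},\\
\text{s.t. }&\sum_i x_{ij}\le1\quad\forall j,\qquad 0\le x_{ij}\le y_i\le1\quad\forall i,j,\\
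&\sum_{j\in\mathfrak C_g}\sum_i x_{ij}\ge|\mathfrak C_g|-q_g\quad\forall g.
\end{aligned}\tag{1}
$$

It is convenient to make all distances positive. Let $c_{\min}$ be the smallest positive cost in the input; if there is none, the problem is trivial. Add $\varepsilon c_{\min}/n$ to every distance, including the distance from a location to itself. Symmetry and the triangle inequality are preserved. A positive optimum grows by a factor of at most $1+\varepsilon$. If the original optimum is zero and $\varepsilon<1/2$, a 2-approximation for the new instance costs less than $c_{\min}$, so its original cost is zero. We therefore assume that $d>0$.

Throughout the paper,

$$\lambda=\alpha-1=2e^{-\alpha}\in(0.463,0.464),\qquad \kappa=\frac{2}{3\lambda}\in(1,3/2).$$

The constant $\alpha$ enters the analysis through the following inequality.

**Lemma 1** Let $z>0$ and $X=1+\lambda(e^z-1)/z$. For every $u\in(0,1)$,
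$$\Big(\frac{X-u}{2u}\Big)^{\kappa}\ge\frac z\lambda(1-u).$$

**Proof** Put $\psi=(X-u)/(2u)$.

- **Case 1.** $z\ge3/4$.

Bernoulli's inequality gives $\psi^\kappa\ge1+\kappa(\psi-1)=\frac{X/3-(1-\lambda)u}{\lambda u}$. So it suffices to show that $zu^2-(z+1-\lambda)u+X/3\ge0$. Write $z=\alpha+x$, where $x>-3/4$. Since $\lambda e^\alpha=2$, the negative of the discriminant is
$$\tfrac43(1+x+2e^x)-(2+x)^2=\tfrac83(e^x-1-x)-x^2\ge x^2\big(\tfrac13+\tfrac49x\big)\ge0.$$
Here we used $e^x\ge1+x+x^2/2+x^3/6$.

- **Case 2.** $z<3/4$.

If $\psi\ge1$, then $u\le X/3$ and
$$\frac{\psi^\kappa}{1-u}\ge\frac{X-u}{2u(1-u)}\ge2(X-u)\ge\frac{4X}{3}>1.9>\frac z\lambda.$$
If $\psi<1$, then $\psi^\kappa\ge\psi^{3/2}$. The AM–GM inequality gives $(X-u)^3\ge\frac{27}4(X-1)^2(1-u)$ and $u^3(1-u)\le\frac{27}{256}$. Hence
$$\frac{\psi^\kappa}{1-u}\ge\sqrt8\,(X-1)\ge\sqrt8\,\lambda\Big(1+\frac z2\Big)\ge\frac z\lambda.$$
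The last step holds because $\sqrt8\lambda^2>0.6$, and $0.6(1+z/2)\ge z$ for $z\le3/4$. ■

We also use one result from topology.

**Lemma 2 (Dold [22])** Suppose that a nontrivial finite group acts freely and orthogonally on the spheres $S^a$ and $S^b$. If there is a continuous equivariant map $S^a\to S^b$, then $a\le b$.

## 3 Rounding Algorithm

Fix an integer $r\ge1$ and an accuracy $\delta\in(0,1)$. A *weighted instance* consists of the following data.

- A power of two $P$, and a set $T$ of facilities, each of cost at most $f_{\max}$. We regard each facility as open to the extent $1/P$.
- A set of *demands*. Demand $j$ has a location, a required level, and a set $T_j\subseteq T$ of at most $P$ eligible facilities. It also has a cost weight $a_j\ge0$ and coverage weights $w_j^1,\dots,w_j^r\ge0$.

The *fractional cost* of the instance is
$$\Theta_0=\frac1P\Big(f(T)+\sum_ja_j\sum_{t\in T_j}d(j,t)\Big).$$

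We seek a set $S\subseteq T$ for which there are service fractions $\sigma_j\in[0,1]$ with

$$f(S)+\sum_ja_j\sigma_jd(j,S)\le(\alpha+\delta)\Theta_0+Cf_{\max},\tag{2}$$
$$\sum_jw_j^g\sigma_j\ge(1-\delta)\sum_jw_j^g\frac{|T_j|}{P}\qquad(g=1,\dots,r).\tag{3}$$

The constant $C$ and the other parameters depend only on $r$ and $\delta$. They are chosen in the following order:

- $\theta=1/\lceil(4r+6)/\delta\rceil$;
- $M$ is the least power of two that is at least $4(r+1)^2/\theta^2$;
- $h=\alpha/M$ and $\xi=\theta/(M^23^{M+1})$;
- $N$ is the least prime greater than $8M(M+3)/(\theta\xi^2)$;
- $A=2(r+1)M$, $Q=4A(r+1)N/\theta$, and $J=M/\theta$;
- $\mu=Q^{-J}/3$ and $C=3(r+1)/\mu$.

We require $P\ge M$. The algorithm builds $N$ solutions at once, indexed by *colors* $c\in\mathbb Z_N$. We write $\langle\cdot\rangle$ for the average over the colors.

### 3.1 Description of the algorithm

The algorithm has three phases. The first gives each demand a short list of facilities, the second divides the facilities into layers and blocks, and the third assigns facilities to colors.

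**Phase 1: Sampling phase**

Put $\Theta=\Theta_0+(r+1)f_{\max}/\mu$. If all $T_j$ are empty, then $S=\varnothing$ suffices. If $\Theta=0$, then $S=T$ suffices. Otherwise, scale the coverage weights so that $\sum_jw_j^g|T_j|/P=1$ for every $g$. A weight vector for which this sum is zero imposes no condition, and we first replace it by any vector with a positive sum.

The *load* of a pair $(j,t)$ with $t\in T_j$ is $a_jd(j,t)/\Theta+\sum_gw_j^g$. The load of a facility $t$ is $f_t/\Theta$ plus the loads of all its pairs.

---

**Algorithm 1 Sampling phase**

**Step 1:** Replace each demand by $\lceil(r+1)P/\mu\rceil$ identical clones, which share its weights equally.

**Step 2:** For each facility, pack its pairs into bins of load at most $2\mu$, all but one of which have load at least $\mu$. Replace the facility by one clone per bin. The clone keeps the location, level, and full opening cost, and takes over the pairs in its bin.

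**Step 3:** Sample each facility with probability $M/P$, pairwise independently. Let $\widehat T$ be the sample. For each demand $j$, let $n_j=|T_j\cap\widehat T|$, and choose a *list* $L_j$ of $m_j=\min\{n_j,M\}$ members of $T_j\cap\widehat T$.

---

Before cloning, the pairs have total load at most $(r+1)P$. After Step 1, each pair therefore has load at most $\mu$, and Step 2 can be done greedily. A solution for the clones gives a solution for the original instance: merge the facility clones, and average $\sigma$ over the clones of each demand. From now on, facilities and demands mean clones.

**Lemma 3** Every facility has load at most $3\mu$. With positive probability, the sample has total load at most $A$ and satisfies

$$\frac1M\Big(f(\widehat T)+\sum_ja_j\sum_{t\in L_j}d(j,t)\Big)\le(1+\theta)\Theta,\tag{4}$$
$$1-2\theta\le\sum_jw_j^g\frac{m_j}M\le2\qquad(g=1,\dots,r).\tag{5}$$

**Proof** The first claim follows from $f_{\max}/\Theta\le\mu$. Step 2 adds at most $(r+1)P/\mu$ facilities, so the new fractional cost is at most $\Theta$.

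Consider the $r+1$ sums in (4) and (5), with $T_j\cap\widehat T$ and $n_j$ in place of $L_j$ and $m_j$. The first has mean at most 1 after division by $\Theta$, and the others have mean 1. Each normalized sum consists of pairwise independent terms in $[0,3\mu]$, one per facility, so its variance is at most $3\mu$. By Chebyshev's inequality, all of them are within $\theta$ of their means, except with probability at most $3\mu(r+1)/\theta^2<1/2$. In that event, (4) holds and the sampled load is at most $(1+\theta)(r+1)M\le A$.

It remains to bound the loss from truncating the lists. Let $X=n_j/M$ and $x=\mathbb EX=|T_j|/P\le1$. Then $\operatorname{Var}X\le x/M$ and $(X-1)^+\le\sqrt X\,|X-x|$. The Cauchy–Schwarz inequality gives $\mathbb E(X-1)^+\le x/\sqrt M$. The expected loss, summed over all $g$, is thus at most $r/\sqrt M\le\theta/2$. It exceeds $\theta$ with probability at most $1/2$, and (5) follows. ■

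Since $M$ and $P$ are powers of two, affine maps over a binary field provide a sample space of polynomial size. We enumerate this space and keep a sample that satisfies Lemma 3. Define the *importance* of demand $j$ as
$$\omega_j=\frac{m_j}{M}\sum_gw_j^g.$$
By (5), $\sum_j\omega_j\le2r$.

**Phase 2: Partition phase**

Order $\widehat T$ by nonincreasing level, and let $\operatorname{pos}(t)\in[0,A]$ be the total load of the facilities before $t$. For $\nu=0,\dots,J$, let $\mathcal P_\nu$ be the partition of $\widehat T$ by the value of $\lfloor Q^\nu\operatorname{pos}(t)\rfloor$. Each partition refines the previous one.

A demand is *split* at scale $\nu$ if its list meets more parts of $\mathcal P_{\nu+1}$ than of $\mathcal P_\nu$. A demand is split at fewer than $M$ scales. We can therefore fix a scale $\nu<J$ at which the split demands have total importance at most $2rM/J=2r\theta$.

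Call the parts of $\mathcal P_\nu$ *layers* and the parts of $\mathcal P_{\nu+1}$ *blocks*. Allowing empty parts, there are $K=AQ^\nu+1$ layers with $Q$ blocks each. We index the blocks by $(k,b)$, where $0\le k<K$ and $0\le b<Q$. Each block has load at most $Q^{-\nu-1}+3\mu\le2Q^{-\nu-1}$.

A facility $t'$ is *visible* to $t$ if it lies in an earlier layer, or earlier in the same block. In that case $s_{t'}\ge s_t$. In the list of an unsplit demand, every facility is visible to all later ones.

**Phase 3: Coloring phase**

We construct a family of colorings indexed by the integer points of a sphere. Put $R_k=(3Q)^{K-k}$ for $0\le k\le K$. Define
$$\Sigma=\{x\in\mathbb R^{\mathbb Z_N\times(r+1)}:\ \text{every column of }x\text{ sums to }0,\ \|x\|_\infty=R_0\},$$
and let $V$ be the set of integer matrices in $\Sigma$. The size of $V$ is bounded in terms of $r$ and $\delta$. Let $\pi$ be the cyclic shift that moves row $c$ to row $c+1$. It acts in the same way on any vector indexed by colors.

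Each block $(k,b)$ has its own partition of $V$ into *cells*. Two points lie in the same cell if they have the same value of
$$\Big\lfloor\frac{v_{c,g}-3bR_{k+1}}{R_k}\Big\rfloor$$
in every coordinate $(c,g)$. The block is *unstable at* $v\in V$ if some $v'\in V$ with $\|v-v'\|_\infty\le R_{k+1}$ lies in a different cell from $v$.

**Lemma 4** (a) The shift $\pi$ permutes the cells of each block in orbits of size $N$. (b) At every $v\in V$, the unstable blocks have total load at most $\theta$.

**Proof** The same rounding is applied in all coordinates, so $\pi$ permutes the cells. As $N$ is prime, an orbit has size 1 or $N$. For a point in a fixed cell, the entries in each column differ by less than $R_k\le R_0$. They sum to zero, so their absolute values are less than $R_0$. This contradicts the definition of $\Sigma$ and proves (a).

Suppose that $(k,b)$ is unstable at $v$. Then, for some coordinate, the interval $(v_{c,g}-R_{k+1},\,v_{c,g}+R_{k+1}]$ contains an integer congruent to $3bR_{k+1}$ modulo $R_k=3QR_{k+1}$. This interval contains at most one multiple of $3R_{k+1}$, so the coordinate determines $b$. Thus each layer has at most $(r+1)N$ unstable blocks. Their total load over all layers is at most
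$$2AQ^\nu\cdot(r+1)N\cdot2Q^{-\nu-1}=\theta.\qquad■$$

For each facility $t$ and each cell of its block, we store a *record* $(Z_t,I_t)$ of two vectors indexed by colors. The number $Z_t(c)>0$ is a distance, and $I_t(c)\in\{0,1\}$ says whether $t$ is opened in color $c$. The record of $t$ *at* $v$ is the one stored for the cell containing $v$. A record determines $\tau_t>0$ and a vector $p_t$ by
$$p_t(c)=\min\{1,\tau_tZ_t(c)^\kappa\},\qquad\langle p_t\rangle=h.\tag{6}$$

We want $I_t$ to behave like independent coins with probabilities $p_t$. Only a few consequences of this behavior are needed. Consider an unsplit demand with list $t_1,\dots,t_m$, in the order of Phase 2. Write $d_i=d(j,t_i)$ and $d_{\max}=\max_id_i$, and abbreviate the subscript $t_i$ to $i$. For $1\le i\le m+1$, put
$$U_i=\prod_{l<i}(1-I_l).$$
For $i\le m$, in a color with $U_i=0$, put
$$u_i=\max\big\{d_i,\ \min\{d_l:l<i,\ I_l=1\}\big\}.$$
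In the other colors, put $u_i=0$. The *tests* of the demand at $t_i$ are the functions
$$1,\qquad1-U_i,\qquad u_i/d_{\max},\qquad U_i\,e^{p_l+\dots+p_i-M}\quad(1\le l\le i).$$
There are at most $M+3$ tests. They take values in $[0,1]$ and do not depend on $I_i$. The demand *passes* at $t_i$ if every test $\chi$ satisfies
$$|\langle(I_i-p_i)\chi\rangle|\le\xi.\tag{7}$$
Otherwise it *fails* at $t_i$.

Let $D$ be the largest distance in the instance, and put $\Omega=4DMN/\theta$.

---

**Algorithm 2 Coloring phase**

**Step 1: Create the records.** Process the layers in order. For each block, choose one cell from each orbit and a *representative* $\bar v$ in that cell. Process the facilities $t$ of the block in order, using the records at $\bar v$.

**Step 1.1:** Set
$$Z_t(c)=\min\big(\{\Omega\}\cup\{d(t,t'):t'\text{ is visible to }t,\ I_{t'}(c)=1\}\big).$$

**Step 1.2:** Choose $I_t$ with the following properties:

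- $I_t(c)=1$ whenever $p_t(c)=1$, and $\langle I_t\rangle\le h+\xi$;
- the unsplit demands that fail at $t$ have total importance at most $\frac\theta M\sum_{j:\,t\in L_j}\omega_j$.

When the block is finished, obtain the representatives and records of the other cells in the orbit by applying the powers of $\pi$.

**Step 2: Output the candidates.** For every $v\in V$ and every color $c$, output
$$S(c,v)=\{t:I_t(c)=1\text{ at }v\}\cup\{t:\text{the block of }t\text{ is unstable at }v\}.$$

---

By Lemma 4(a), the shifted records are well defined. The records at $\pi v$ are the shifts of the records at $v$. Hence the conditions of Steps 1.1 and 1.2 hold at the representative of every cell.

**Lemma 5** Step 1.2 can be performed deterministically in polynomial time.

**Proof** By binary search on $\ln\tau_t$, compute rational numbers $\tilde p(c)$ with
$$p_t(c)\le\tilde p(c)\le\min\{1,p_t(c)+\xi/4\}.$$
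Suppose that the $I_t(c)$ are drawn independently with these probabilities. For any fixed $\chi$ with values in $[0,1]$, Chebyshev's inequality gives
$$\Pr\big[\,|\langle(I_t-p_t)\chi\rangle|>\xi/2\,\big]\le\frac4{N\xi^2}.$$
By the choice of $N$ and Markov's inequality, the bound on importance holds with probability greater than $1/2$, even with tolerance $\xi/2$ in (7). The same is true of $\langle I_t\rangle\le h+\xi/2$. So some outcome satisfies both.

Enumerate the at most $2^N$ vectors that equal 1 wherever $\tilde p=1$. Evaluate each deviation to within $\xi/4$, and compare it with $3\xi/4$. This procedure accepts at least one vector, and every accepted vector satisfies Step 1.2. ■

### 3.2 Analysis of the algorithm

We first show that a record remains meaningful throughout its cell. We then bound the cost and coverage averaged over the colors, and finally balance the colors.

**Lemma 6** Fix $v\in V$ and a facility $t$, and let $\bar v$ be the representative of the cell of $t$'s block that contains $v$.

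(a) Every facility visible to $t$ either has the same record at $v$ and $\bar v$, or lies in a block that is unstable at $v$.

(b) If $Z_t(c)<\Omega$ at $v$, then $S(c,v)$ contains a facility of level at least $s_t$ within distance $Z_t(c)$ of $t$.

**Proof** Part (a) is clear for facilities in the block of $t$. If $t$ is in layer $k$, then $\|v-\bar v\|_\infty<R_k\le R_{k'+1}$ for every $k'<k$. So a block of an earlier layer that separates $v$ from $\bar v$ is unstable at $v$. For (b), apply (a) to the facility that attains the minimum in Step 1.1. In either case it belongs to $S(c,v)$. ■

Call a demand *sound at* $v$ if it is unsplit, its list is nonempty and avoids the blocks unstable at $v$, and it passes at every facility of its list under the records at $v$. For such a demand, in the notation of (7), define
$$Y(c)=\min_{1\le i\le m}\big(d_i+(1-I_i(c))Z_i(c)\big),\qquad W=h\sum_{i=1}^md_i.$$
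By Lemma 6(b),
$$d(j,S(c,v))\le Y(c)\quad\text{whenever }Y(c)<\Omega.\tag{8}$$

**Lemma 7** For a sound demand and every $\Lambda>0$,
$$\langle\min\{Y,\Lambda\}\rangle\le(1+\theta)W+\Lambda\Big(1-(1-\theta)\frac mM\Big).$$

**Proof** If $I_l(c)=1$ and $l<i$, then Lemma 6(a) and Step 1.1 give $Z_i(c)\le d_l+d_i$. Thus $Z_i\le2u_i$ wherever $U_i=0$. For a parameter $\eta>0$, define
$$\beta_i=\tau_i\max_{u\ge d_i}\,(2u)^\kappa(\eta-u)^+,\qquad B(\eta)=\sum_{i=1}^m\beta_i.$$
By (6), $p_i(\eta-u_i)\le\beta_i$ wherever $U_i=0$. The function $B$ is continuous and vanishes for small $\eta$.

Write $U=U_{m+1}$. In every color,
$$(1-U)Y+\sum_iI_i(\eta-d_i)\le(1-U)\eta+\sum_i(1-U_i)I_i(\eta-u_i).$$
To see this, note that both sides vanish if $U=1$. Otherwise, bound $Y$ by the least $d_i$ with $I_i=1$, and reveal the openings in order. The first opening contributes $d_i+(\eta-d_i)=\eta$ to the left side. A later opening, when the current minimum is $d'$, contributes $\min\{d_i,d'\}-d'+\eta-d_i=\eta-u_i$.

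Average this inequality over the colors and apply (7) to the first three tests. This gives
$$\langle(1-U)Y\rangle\le W-mh\eta+\eta\langle1-U\rangle+\sum_i\beta_i\langle1-U_i\rangle+2M\xi(\eta+d_{\max}).\tag{9}$$
We now choose $\eta\le\Lambda/\alpha$ so that
$$\langle\min\{Y,\Lambda\}\rangle\le W+(\alpha-mh)\eta+3Me^M\xi(\eta+d_{\max}).\tag{10}$$

- **Case 1.** $B(\Lambda/\alpha)\le\lambda\Lambda/\alpha$.

Take $\eta=\Lambda/\alpha$. Since $1-U_i\le1-U$, the third and fourth terms on the right of (9) total at most $\alpha\eta\langle1-U\rangle$. The colors with $U=1$ contribute at most $\Lambda\langle U\rangle=\alpha\eta\langle U\rangle$ to the left of (10). So (10) holds.

- **Case 2.** $B(\Lambda/\alpha)>\lambda\Lambda/\alpha$.

By continuity, there is $\eta\in(0,\Lambda/\alpha)$ with $B(\eta)=\lambda\eta$. We claim that every color with $U=1$ satisfies
$$Y-\eta\le\sum_i\beta_i\,e^{p_i+\dots+p_m}.\tag{11}$$
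This is clear if $Y\le\alpha\eta$. Otherwise, define $z>0$ by $Y/\eta=1+\lambda(e^z-1)/z$. In this color all $I_i$ are zero, so $Z_i\ge Y-d_i$. Moreover, Step 1.2 implies $p_i<1$, so $p_i=\tau_iZ_i^\kappa$.

If $\beta_i>0$, let $u\in[d_i,\eta)$ attain the maximum in its definition. Lemma 1, applied to $u/\eta$, yields
$$p_i\ge\tau_i(Y-u)^\kappa\ge\frac{z}{\lambda\eta}\,\tau_i(2u)^\kappa(\eta-u)=\frac{z\beta_i}{\lambda\eta}.$$
The same lower bound is trivial if $\beta_i=0$. The right side of (11) is therefore at least an upper Riemann sum of
$$\int_0^{\lambda\eta}e^{zx/(\lambda\eta)}\,dx=\lambda\eta\,\frac{e^z-1}z=Y-\eta.$$
This proves (11).

For $l\le i$, the remaining tests and the inequality $(1-p)e^p\le1$ give
$$\langle U_{i+1}e^{p_l+\dots+p_i}\rangle\le\langle U_i(1-p_i)e^{p_l+\dots+p_i}\rangle+e^M\xi\le\langle U_ie^{p_l+\dots+p_{i-1}}\rangle+e^M\xi.$$
Iterating, we get $\langle Ue^{p_l+\dots+p_m}\rangle\le\langle U_l\rangle+Me^M\xi$. Hence (11) implies
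$$\langle UY\rangle\le\eta\langle U\rangle+\sum_i\beta_i\langle U_i\rangle+\lambda\eta Me^M\xi.$$
Adding (9) and using $\eta+B(\eta)=\alpha\eta$ proves (10).

Finally, $(\alpha-mh)\eta=\alpha\eta(1-m/M)\le\Lambda(1-m/M)$. The error term in (10) is at most $\frac\theta M(\Lambda+d_{\max})\le\theta\Lambda m/M+\theta W$. ■

We now define service fractions $\sigma_j(c,v)$, which are used only in the analysis. If $j$ is not sound at $v$, they are zero. Otherwise, let $\phi=(1-\theta)m_j/M$, and let $\Lambda$ be the least number such that $Y\le\Lambda$ in at least a $\phi$ fraction of the colors. Set $\sigma_j=1$ where $Y<\Lambda$ and $\sigma_j=0$ where $Y>\Lambda$. In the colors with $Y=\Lambda$, use the common value that makes $\langle\sigma_j\rangle=\phi$. Put
$$G_{c,g}(v)=\sum_jw_j^g\sigma_j(c,v).$$
The definitions treat the colors symmetrically, so $G(\pi v)=\pi G(v)$.

**Lemma 8** At every $v\in V$,
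$$\Big\langle f(S(\cdot,v))+\sum_ja_j\sigma_j(\cdot,v)\,d(j,S(\cdot,v))\Big\rangle\le(\alpha+6\theta)\Theta,\tag{12}$$
$$\langle G_{\cdot,g}(v)\rangle\ge1-(4r+4)\theta\qquad(g=1,\dots,r).\tag{13}$$

**Proof** For a sound demand, $\min\{Y,\Lambda\}=\sigma_jY+(1-\sigma_j)\Lambda$. So Lemma 7 gives
$$\langle\sigma_jY\rangle\le(1+\theta)W<3D.$$
The colors with $Y=\Lambda$ contribute a positive integer multiple of $\theta/(MN)$ to $\langle\sigma_j\rangle$. It follows that $\Lambda<\Omega$, so (8) applies wherever $\sigma_j>0$.

By Step 1.2 and Lemma 4(b), the average opening cost is at most
$$(h+\xi)f(\widehat T)+\theta\Theta\le(1+\theta)hf(\widehat T)+\theta\Theta.$$
Together with (4), these bounds show that the left side of (12) is at most $((1+\theta)^2\alpha+\theta)\Theta\le(\alpha+6\theta)\Theta$.

For (13), we bound the importance of the demands that are not sound. Demands with empty lists have importance zero, and split demands have total importance at most $2r\theta$. Demands whose lists meet an unstable block have total importance at most $\theta$, because $\omega_j$ is at most the load of any pair containing $j$.

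Any other unsound demand fails at some $t\in L_j$. By Lemma 6(a), it also fails at $t$ at the representative where that record was created. By Step 1.2, such demands have total importance at most
$$\sum_t\frac\theta M\sum_{j:\,t\in L_j}\omega_j\le2r\theta.$$
Now (5) gives $\langle G_{\cdot,g}(v)\rangle\ge(1-\theta)(1-(4r+3)\theta)$, which implies (13). ■

**Lemma 9** There is a point $v\in V$ such that $G_{c,g}(v)\ge1-\delta$ for all $c$ and $g$.

**Proof** Let $v,v'\in V$ satisfy $\|v-v'\|_\infty\le1$. If a demand's list avoids the blocks that are unstable at $v$ or at $v'$, then its records agree at the two points, and so do its service fractions. The other demands have total $w^g$-weight at most the load of those blocks. By Lemma 4(b),
$$|G_{c,g}(v)-G_{c,g}(v')|\le2\theta.\tag{14}$$

Every $x\in\Sigma$ is at $\ell_\infty$-distance less than 1 from a point of $V$. Indeed, we can round each entry up or down while preserving the column sums. Therefore the weights
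$$\varphi_v(x)=\frac{(1-\|x-v\|_\infty)^+}{\sum_{v'\in V}(1-\|x-v'\|_\infty)^+}$$
are continuous on $\Sigma$. Define
$$\Psi_{c,g}(x)=\sum_{v\in V}\varphi_v(x)\big(G_{c,g}(v)-\langle G_{\cdot,g}(v)\rangle\big).$$
The map $\Psi$ is continuous and commutes with $\pi$. Its values are $N\times r$ matrices with zero column sums.

Since $N$ is prime, $\mathbb Z_N$ acts freely on the nonzero matrices with zero column sums. If $\Psi$ had no zero, radial normalization would give an equivariant map
$$S^{(r+1)(N-1)-1}\to S^{r(N-1)-1},$$
contrary to Lemma 2. So $\Psi(x)=0$ for some $x\in\Sigma$.

Choose $v$ with $\varphi_v(x)>0$. Any $v'$ with $\varphi_{v'}(x)>0$ has integer distance less than 2 from $v$, so (14) applies. Using (14), then $\Psi(x)=0$, and then (13), we obtain
$$G_{c,g}(v)\ge\sum_{v'}\varphi_{v'}(x)G_{c,g}(v')-2\theta=\sum_{v'}\varphi_{v'}(x)\langle G_{\cdot,g}(v')\rangle-2\theta\ge1-(4r+6)\theta\ge1-\delta.\qquad■$$

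**Theorem 1** Fix $r$ and $\delta$. Given a weighted instance with $P\ge M$, one can compute a constant number of subsets of $T$, at least one of which satisfies (2) and (3) for some service fractions. The algorithm is deterministic, and its running time is polynomial in $P$ and the input length.

**Proof** Take the point $v$ from Lemma 9. Every color satisfies (3). By (12), some color has cost at most
$$(\alpha+6\theta)\Theta\le(\alpha+\delta)\Theta_0+Cf_{\max}.$$
The corresponding set $S(c,v)$ is among the outputs of Algorithm 2. Phases 1 and 2 take polynomial time. So does Phase 3, by Lemma 5 and because $|V|$ is bounded by a constant. ■

## 4 Approximation Algorithm

Theorem 1 loses a $\delta$ fraction of the coverage and has an additive term $Cf_{\max}$. We absorb the additive term by guessing expensive facilities, as in [9, 14, 15]. For partly served clients, a slight scaling of the fractional solution offsets the coverage loss. Clients that are almost fully served need a separate repair step.

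### 4.1 Description of the algorithm

Let $\varepsilon\le1/8$ be a power of $1/2$. Take $r=\gamma+1$ and $\delta=\varepsilon^5$, and let $M$ and $C$ be the corresponding constants of Section 3.

**Phase 1: Guessing phase**

Evaluate every set of fewer than $C/\varepsilon$ facilities directly. Then run the remaining steps for every set $H$ of $\lceil C/\varepsilon\rceil$ facilities.

Let $f_{\max}$ be the smallest cost in $H$. Delete the facilities outside $H$ that cost more than $f_{\max}$, and set the costs in $H$ to zero. Solve (1), discarding the guess if it is infeasible. Let $(x,y)$ be an optimal solution and LP its value.

**Phase 2: Rounding phase**

Let $P$ be the least power of two that is at least $\max\{M,n|\mathfrak F|/\varepsilon\}$. The set $T$ contains $\lfloor(1+4\varepsilon)Py_i\rfloor$ copies of each facility $i$. For each client $j$, let $E_j\subseteq T$ contain $\lfloor(1+4\varepsilon)Px_{ij}\rfloor$ copies of each eligible facility $i$. Then
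$$\Phi:=\frac1P\Big(f(T)+\sum_j\sum_{t\in E_j}d(j,t)\Big)\le(1+4\varepsilon)\mathrm{LP}.\tag{15}$$

Call $j$ *full* if $|E_j|\ge(1+2\varepsilon)P$, and *partial* otherwise. For a full client, let $E'_j$ consist of the $(1+\varepsilon)P$ nearest members of $E_j$. Let $\rho_j$ be their largest distance from $j$, and let $B_j$ consist of the $\varepsilon P$ members of $E'_j$ with the lowest levels.

We form a weighted instance with three kinds of demands. Coverage weights that are not specified are zero.

- A partial client $j\in\mathfrak C_g$ uses any $\min\{|E_j|,P\}$ members of $E_j$. It has $a_j=1$ and $w_j^g=1$.
- A full client $j$ uses any $P$ members of $E'_j$. It has $a_j=1$ and $w_j^r=\rho_j$.
- A copy $t\in T$ gets a *guard* $\hat t$ if at least $P$ copies have level at least $s_t$. The guard is located at $t$, requires level $s_t$, and uses the $P$ nearest eligible copies. If $\rho_t$ is their largest distance from $t$, its weights are $a_{\hat t}=\varepsilon f_t/(P\rho_t)$ and $w_{\hat t}^r=f_t/P$.

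The guards will bound the cost of the repair. Apply Theorem 1 to this instance.

**Phase 3: Repair phase**

For each returned set $S$, call a full client *far* if $d(j,S)>3\rho_j/\varepsilon^3$. We cover the far clients by a primal-dual procedure with the level-ordered cleanup of [12, 14].

---

**Algorithm 3 Repair phase**

**Step 1:** Give each far client a variable $z_j=0$. Call a copy $t\in\bigcup_{j\text{ far}}B_j$ *tight* if $\sum_{j\text{ far}:\,t\in B_j}z_j=f_t$.

**Step 2:** Process the far clients by nondecreasing $\rho_j$. If $B_j$ contains no tight copy, raise $z_j$ until it does.

**Step 3:** Scan the tight copies by nonincreasing level. Keep a copy unless it and an already kept copy both lie in some $B_j$ with $z_j>0$. Let $S'$ be the set of kept copies.

**Step 4:** Output the facilities that have a copy in $S\cup S'$.

---

We evaluate every candidate set with the original costs, serving the cheapest $|\mathfrak C_g|-q_g$ clients in each group, and return the best feasible solution.

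### 4.2 Analysis of the algorithm

Fix a guess $H$. Let $S$ and $\sigma$ satisfy (2) and (3), and let $\Gamma$ be the left side of (2). The guards add at most $\varepsilon f(T)/P$ to the fractional cost, so
$$\Gamma\le(\alpha+\delta)(1+\varepsilon)\Phi+Cf_{\max}.\tag{16}$$

For a full client $j$, at least $\varepsilon P$ members of $E_j$ are at distance at least $\rho_j$. It follows that the total $w^r$-weight is at most $\Phi/\varepsilon$. Every demand with positive $w^r$-weight uses exactly $P$ copies. Hence (3) gives
$$\sum_{j\text{ full}}(1-\sigma_j)\rho_j+\sum_{\text{guards }\hat t}(1-\sigma_{\hat t})\frac{f_t}P\le\varepsilon^4\Phi.\tag{17}$$

**Lemma 10** The repair satisfies $f(S')\le\varepsilon\Gamma+\varepsilon^3\Phi$, and $d(j,S')\le3\rho_j$ for every far client $j$.

**Proof** Let $j$ be far and $t\in B_j$. The $P$ copies in $E'_j\setminus B_j$ have level at least $s_t$ and lie within distance $2\rho_j$ of $t$. So $t$ has a guard, and $\rho_t\le2\rho_j$. We must have $d(\hat t,S)>\rho_t/\varepsilon^3$, since otherwise
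$$d(j,S)\le\rho_j+2\rho_j/\varepsilon^3\le3\rho_j/\varepsilon^3.$$
Consequently,
$$\frac{f_t}P\le\varepsilon^2a_{\hat t}\sigma_{\hat t}\,d(\hat t,S)+(1-\sigma_{\hat t})\frac{f_t}P.$$
Let $B^*=\bigcup_{j\text{ far}}B_j$. Summing over $B^*$ and using (17), we get $f(B^*)/P\le\varepsilon^2\Gamma+\varepsilon^4\Phi$.

Every kept copy is tight, and each $B_j$ with $z_j>0$ contains at most one kept copy. Thus $f(S')\le\sum_jz_j$. Summing the inequalities $\sum_{j:\,t\in B_j}z_j\le f_t$ over $t\in B^*$ gives $\varepsilon P\sum_jz_j\le f(B^*)$. This proves the cost bound.

For the distance bound, let $t\in B_j$ be tight at the end of $j$'s turn. If $t$ is kept, we are done. Otherwise, there are a kept copy $t'$ with $s_{t'}\ge s_t$ and a client $j'$ with $z_{j'}>0$ and $t,t'\in B_{j'}$. No client whose set contains $t$ raises its variable after $j$'s turn, so $\rho_{j'}\le\rho_j$. Hence $t'$ is eligible for $j$, and $d(j,t')\le\rho_j+2\rho_{j'}\le3\rho_j$. ■

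**Lemma 11** The set $S\cup S'$ supports a solution that respects every outlier budget. With the costs in $H$ set to zero, this solution costs at most $(1+\varepsilon)\Gamma+4\varepsilon\Phi$.

**Proof** Serve every full client. By Lemma 10, each of them has $d(j,S\cup S')\le3\rho_j/\varepsilon^3$. Therefore
$$d(j,S\cup S')\le\sigma_jd(j,S)+(1-\sigma_j)\frac{3\rho_j}{\varepsilon^3}.$$
By (17), the second terms sum to at most $3\varepsilon\Phi$.

Fix a group $g$. Let $k_g$ be $|\mathfrak C_g|-q_g$ minus the number of full clients in the group. If $k_g\le0$, the budget is already respected. Otherwise $k_g\ge1$, and the partial clients of the group receive total service at least $k_g$ in (1). Summing over these clients,
$$\sum_j|E_j|\ge(1+4\varepsilon)Pk_g-n|\mathfrak F|\ge(1+3\varepsilon)Pk_g.$$
Each partial client uses at least $|E_j|/(1+2\varepsilon)$ copies. So (3) yields
$$\sum_j\sigma_j\ge(1-\varepsilon^5)\frac{1+3\varepsilon}{1+2\varepsilon}\,k_g\ge k_g.$$
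Since $0\le\sigma_j\le1$, the $k_g$ partial clients of the group nearest to $S$ have total connection cost at most $\sum_j\sigma_jd(j,S)$. Serve these clients.

The total cost is at most $\Gamma+f(S')+3\varepsilon\Phi$, and Lemma 10 completes the proof. ■

We can now prove the main result.

**Theorem 2** For every fixed $\varepsilon>0$, the metric PFLPO with any number of levels has a deterministic polynomial-time $(\alpha+\varepsilon)$-approximation algorithm. The same holds for any fixed number $\gamma$ of disjoint client groups with separate outlier budgets. No budget is exceeded.

**Proof** If an optimal solution opens fewer than $C/\varepsilon$ facilities, it is found directly. Otherwise, consider the guess in which $H$ consists of its $\lceil C/\varepsilon\rceil$ most expensive facilities. Let $F_H$ be their original cost. The optimal solution survives the deletion in Phase 1, so
$$\mathrm{LP}\le\mathrm{OPT}-F_H,\qquad Cf_{\max}\le\varepsilon F_H.$$
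By Lemma 11, (15), and (16), the returned solution has original cost at most
$$F_H+(1+\varepsilon)\Gamma+4\varepsilon\Phi\le(1+2\varepsilon)F_H+(\alpha+O(\varepsilon))\mathrm{LP}\le(\alpha+O(\varepsilon))\mathrm{OPT},$$
where the hidden constant is absolute.

There are $|\mathfrak F|^{O(C/\varepsilon)}$ guesses. For fixed $\varepsilon$ and $\gamma$, each is processed in polynomial time, because $P$ is polynomially bounded. Rescaling $\varepsilon$ proves the theorem. ■

## 5 Conclusion

Assuming P ≠ NP, Theorem 2 and the hardness of the UFLP [4, 5] show that the approximation threshold of the PFLPO is exactly $\alpha\approx1.463$. The algorithm is not practical, since our bound on the exponent of its running time is exponential in a polynomial of $\gamma/\varepsilon$. We leave open whether this dependence can be made moderate, and whether the ratio $\alpha$ itself can be attained, as it can for the UFLP [8].
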